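# A SHORT PROOF OF THE TRAUB–WOŹNIAKOWSKI THEOREM ON KRYLOV INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Traub and Woźniakowski proved that, for an orthogonally invariant class of matrices, no algorithm using Krylov information can guarantee a prescribed residual more than one step sooner than the minimal residual algorithm. They also proved that both possible gaps, zero and one, occur. We give a short, self-contained proof of the whole theorem. Their reflection, which is built from the output of the competing algorithm, is replaced by the reflection in the Krylov subspace itself. The lower bound then follows from one linear identity. Both gaps are exhibited by the matrices $\pm I$, and at every possible number of steps by signed cyclic shifts. No approximation theory is needed.

## 1. INTRODUCTION

Suppose that the system $Ax=b$ is to be solved to within a residual $\varepsilon$, and that all one knows about $A$ is a class $F$ containing it and the vectors $b,Ab,\dots,A^kb$. How large must $k$ be? The main theorem of Traub and Woźniakowski [9, Theorem 3.1] answers this to within one step when $F$ is orthogonally invariant. The answer is either the number of steps taken by the minimal residual algorithm or one less, and each case occurs.

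The simplest earlier proof known to us is the one in [9], whose lower bound Parlett [7] sets out in five steps. One takes the output of an algorithm and splits off its component orthogonal to the Krylov subspace. This component is normalized, with a separate definition if it vanishes, and used to form a Householder reflection. One then conjugates $A$ by the reflection, computes the new residual, and applies the triangle inequality. Sharpness takes two more arguments. One rests on exact step counts for the minimal residual and Chebyshev algorithms, which [9, Example 3.2] quotes from a longer report. The other uses an unbounded family of rank-one perturbations [9, Example 3.4].

The idea of combining a reflection with the triangle inequality belongs to [9], and we keep it. It is an instance of the familiar device of averaging over a symmetry of a convex problem. We simplify the proof in two ways.

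First, we reverse the entire orthogonal complement of the Krylov subspace. The second matrix is then written down without reference to any algorithm. The normalization and the case distinction disappear, and the residual calculation becomes the identity $I+R=2P$.

Second, we prove sharpness with matrices whose step counts can be read off directly. Chebyshev polynomials and the perturbation argument are thus removed from the proof. We do not rederive the step counts for the particular classes treated in [9], which are not part of the theorem.

Other work concerns products of $A$ with arbitrary vectors. Chou [2] and Nemirovsky [6] compare such information with Krylov information; see the account in [10, Section 5]. Dereziński, Epperly and Meyer [3] and Shamir [8] prove worst-case lower bounds for matrices of bounded condition number, and [4, Section 6] compares deterministic algorithms with Krylov methods for the normal equations. Our subject is the one-step bound, matrix by matrix, for Krylov information.

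Section 2 fixes the definitions. Section 3 contains the complete proof, followed by two examples. In Section 4 the same reflection is applied to the other error criteria of [9]. Section 5 records two questions that the argument leaves unanswered.

## 2. BASIC CONCEPTS

The setting is that of [9]. Fix a class $F$ of nonsingular real $n\times n$ matrices, a vector $b$ of Euclidean norm one, and a number $0<\varepsilon\le 1$. A vector $x$ is an *$\varepsilon$-approximation for $A$* if

$$\|Ax-b\|<\varepsilon. \tag{2.1}$$

For $A\in F$ and $k\ge0$, the *Krylov information* and the set of matrices sharing it are

$$N_k(A,b)=[b,Ab,\dots,A^kb],\qquad V_k(A)=\{B\in F: N_k(B,b)=N_k(A,b)\}.$$

An *algorithm* $\phi=\{\phi_k\}$ is any sequence of maps producing vectors $x_k=\phi_k(N_k(A,b))$ in $\mathbb R^n$. Its *matrix index* is

$$k(\phi,A)=\min\{k: x_k\text{ is an $\varepsilon$-approximation for every }B\in V_k(A)\}, \tag{2.2}$$

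where $\min\emptyset=\infty$. The *optimal matrix index* is $k(A)=\min_\phi k(\phi,A)$.

Write $K_k=\operatorname{span}(b,Ab,\dots,A^{k-1}b)$, with $K_0=\{0\}$. The *minimal residual (mr) algorithm* $\phi^{mr}$ takes for $x_k$ the minimizer of $\|Ax-b\|$ over $K_k$.

Every $B\in V_k(A)$ agrees with $A$ on $K_k$, because $B(A^ib)=B^{i+1}b=A^{i+1}b$ for $i<k$. Hence this minimizer is determined by $N_k(A,b)$, and its residual is the same for all such $B$. Therefore

$$k(\phi^{mr},A)=\min\{k: K_k\text{ contains an $\varepsilon$-approximation for }A\}. \tag{2.3}$$

This number does not depend on $F$. It lies between $1$ and $n$, since $\|b\|\ge\varepsilon$ and $A^{-1}b\in K_n$.

## 3. OPTIMALITY OF THE MR ALGORITHM

A class $F$ is *orthogonally invariant* if $QAQ^T\in F$ whenever $A\in F$ and $Q$ is orthogonal.

**Theorem 3.1** (Traub and Woźniakowski)

For every orthogonally invariant class $F$ and every $A\in F$,

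$$k(\phi^{mr},A)\ \ge\ k(A)\ \ge\ k(\phi^{mr},A)-1. \tag{3.1}$$

Each of the two bounds is attained for a suitable choice of $F$ and $A$.

**Proof**

The first inequality holds by the definition of $k(A)$.

Put $k=k(A)$. Let $P$ be the orthogonal projection onto $K_{k+1}$, and let $R=2P-I$. Then $R=R^T=R^{-1}$, and $R$ fixes $b,Ab,\dots,A^kb$. Thus $RAR\in F$ and

$$(RAR)^ib=RA^ib=A^ib,\qquad 0\le i\le k. \tag{3.2}$$

So $RAR\in V_k(A)$, and by (2.2) some $x$ is an $\varepsilon$-approximation for both $A$ and $RAR$. Since $2P=I+R$,

$$2(APx-b)=(Ax-b)+R(RARx-b). \tag{3.3}$$

Both terms on the right have norm less than $\varepsilon$. Hence $Px\in K_{k+1}$ is an $\varepsilon$-approximation for $A$, and (2.3) gives $k(\phi^{mr},A)\le k+1$.

For sharpness take $A=I$, so that $k(\phi^{mr},A)=1$. The classes $\{I\}$ and $\{I,-I\}$ are orthogonally invariant. In the first, $x_0=b$ is exact, so $k(A)=0$. In the second, no $x_0$ serves both matrices, because $\|x_0-b\|+\|x_0+b\|\ge2$. So there $k(A)=1$. ∎

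The first example below shows that sharpness is not confined to problems solved in one step.

**Example 3.1** EVERY NUMBER OF STEPS

Let $n$, $b$, $\varepsilon$ be arbitrary and let $1\le m\le n$. We attain each bound in (3.1) with $k(\phi^{mr},A)=m$.

Choose an orthonormal basis $e_1=b,e_2,\dots,e_n$, and define orthogonal matrices $C_+$ and $C_-$ by

$$C_\pm e_i=e_{i+1}\quad(i<m),\qquad C_\pm e_m=\pm e_1,\qquad C_\pm e_i=e_i\quad(i>m).$$

The cyclic shift is the standard example of stagnation for the mr algorithm; see [1] and [5]. For every $x$,

$$\|b-C_\pm x\|\ \ge\ (b-C_\pm x,\,b)\ =\ 1\mp(x,e_m).$$

An $\varepsilon$-approximation must therefore satisfy $(x,e_m)>0$ for $C_+$ and $(x,e_m)<0$ for $C_-$.

Take $A=C_+$. The space $K_{m-1}$ is orthogonal to $e_m$, while $K_m$ contains the solution $e_m$. Hence $k(\phi^{mr},A)=m$. We place $A$ in two orthogonally invariant classes.

(i) Let $F$ consist of all orthogonal matrices. For $k<m$ both $C_+$ and $C_-$ belong to $V_k(A)$, and they have no common $\varepsilon$-approximation. Thus $k(A)=m$.

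(ii) Let $F=\{B:B^m=I\}$. For each $B\in F$ the last vector of $N_{m-1}(B,b)$ solves $Bx=b$ exactly. Thus $k(A)\le m-1$, and equality follows from (3.1). ∎

**Remark 3.1**

Our second matrix depends on $A$, $b$ and $k$ alone. For any $0\le k\le k(\phi^{mr},A)-2$, formulas (2.3), (3.2) and (3.3) show that $A$ and $RAR$ share $N_k$ but have no common $\varepsilon$-approximation. A single pair of matrices therefore defeats all algorithms at step $k$. In particular, a random output whose distribution depends only on $N_k$ fails with probability at least $1/2$ for one of the two.

**Example 3.2** TRIDIAGONAL MATRICES

The proof of (3.1) uses orthogonal invariance only to ensure that $RAR\in F$. Let $F$ consist of the symmetric tridiagonal matrices with unit diagonal and condition number at most $M$. This class is used in [9, Example 3.5], with $b$ proportional to $(1,\dots,1)^T$, to show that (3.1) can fail without invariance.

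Take instead $b=(1,0,\dots,0)^T$. Each $K_{k+1}$ is then spanned by an initial set of coordinate vectors, so $R$ is diagonal with entries $\pm1$. Hence $RAR\in F$, and (3.1) holds for this $b$. The Householder reflection of [9] does not in general preserve tridiagonal form. ∎

## 4. GENERALIZED CRITERIA

Section 4 of [9] treats further error criteria by a second and longer calculation. With the reflection $R$ that calculation is unnecessary.

Let $p\ge0$. If $p$ is not an integer, assume that all matrices in $F$ are symmetric positive definite. In place of (2.1), let the $\varepsilon$-approximations for $A$ be the points of the convex set

$$E(A)=\{x:\ \|A^px-A^{p-1}b\|<\varepsilon\|A^{p-1}b\|\},$$

and read (2.2) and $k(A)$ accordingly. The residual criterion is the case $p=1$.

**Theorem 4.1**

Let $F$ be orthogonally invariant, let $A\in F$ and $k\ge0$, and let $P$ be the orthogonal projection onto $K_{k+1}$. If $x$ belongs to $E(B)$ for every $B\in V_k(A)$, then so does $Px$.

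**Proof**

Let $R=2P-I$ and $B\in V_k(A)$. As in (3.2), $RBR\in V_k(A)$, so $x\in E(RBR)$. Since $Rb=b$ and $(RBR)^s=RB^sR$ for $s=p$ and $s=p-1$, this says that $Rx\in E(B)$. By convexity, $Px=\tfrac12(x+Rx)\in E(B)$. ∎

Taking $k=k(A)$, we see that $K_{k+1}$ meets $E(B)$ for every $B\in V_k(A)$. This is [9, Theorem 4.1]. For $p>0$ we also recover the inequality of [9, Theorem 4.2].

Let $q=\lceil p\rceil$. At step $k+q$, the *generalized mr algorithm*, again written $\phi^{mr}$, outputs the minimizer of $\|A^px-A^{p-1}b\|$ over $K_{k+1}$. Before step $q$ it outputs zero. For $p=1/2$ it is the conjugate gradient algorithm.

**Corollary 4.1**

Let $F$ be orthogonally invariant. Suppose either that $p$ is a positive integer, or that $2p$ is a positive integer and all matrices in $F$ are symmetric positive definite. Then for every $A\in F$,

$$k(\phi^{mr},A)\ \ge\ k(A)\ \ge\ k(\phi^{mr},A)-\lceil p\rceil.$$

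**Proof**

The normal equations for the minimizer over $K_{k+1}$ involve only the numbers

$$(A^{i+p}b,\,A^{j+p}b),\qquad 0\le i\le k,\quad -1\le j\le k.$$

Each is an inner product of two vectors of $N_{k+q}(A,b)$. This is immediate for integer $p$. In the symmetric case it holds because $i+j+2p$ is an integer between $0$ and $2(k+q)$. So all $B\in V_{k+q}(A)$ have the same minimizer. The algorithm is therefore well defined, which gives the first inequality.

Now take $k=k(A)$. Every $B\in V_{k+q}(A)$ lies in $V_k(A)$, so $K_{k+1}$ meets $E(B)$ by Theorem 4.1. The common minimizer then belongs to each such $E(B)$. Hence $k(\phi^{mr},A)\le k+q$. ∎

## 5. OPEN PROBLEMS

The proof does not decide which of the two values in (3.1) is taken. By Theorem 4.1, $k(A)\le k$ exactly when there is one polynomial $w$ of degree at most $k$ such that $w(B)b$ is an $\varepsilon$-approximation for every $B\in V_k(A)$. We do not know a convenient test for this in terms of $F$.

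Nor does the proof settle [9, Conjecture 5.1], on the optimality of Krylov information among adaptively chosen products $Az_1,\dots,Az_k$. One may still reflect in the span of $b$, the $z_i$ and the $Az_i$. That span, however, can have dimension $2k+1$ and need not be a Krylov subspace. Partial answers are given in [2] and [6].

## REFERENCES

[1] P. N. Brown, A theoretical comparison of the Arnoldi and GMRES algorithms, *SIAM J. Sci. Statist. Comput.* 12 (1991), 58–78.

[2] A. W. Chou, On the optimality of Krylov information, *J. Complexity* 3 (1987), 26–40.

[3] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026).

[4] M. Dereziński, M. W. Mahoney, R. A. Meyer and C. Musco, From smoothed analysis to backward error: The power of adaptive perturbations, arXiv:2611.18545 (2026).

[5] N. M. Nachtigal, S. C. Reddy and L. N. Trefethen, How fast are nonsymmetric matrix iterations?, *SIAM J. Matrix Anal. Appl.* 13 (1992), 778–795.

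[6] A. S. Nemirovsky, On optimality of Krylov's information when solving linear operator equations, *J. Complexity* 7 (1991), 121–130.

[7] B. N. Parlett, Some basic information on information-based complexity theory, *Bull. Amer. Math. Soc.* 26 (1992); arXiv:math/9201266.

[8] O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874 (2026).

[9] J. F. Traub and H. Woźniakowski, On the optimal solution of large linear systems, Report CUCS-30-82, Columbia University, 1982; *J. Assoc. Comput. Mach.* 31 (1984), 545–559. Theorem and example numbers refer to the report.

[10] J. F. Traub and H. Woźniakowski, Perspectives on information-based complexity, *Bull. Amer. Math. Soc.* 26 (1992); arXiv:math/9201269.
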